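# On the Probabilistic Editor when a mixture component is absent or rare

Claude

*Autonomous unpublished manuscript*

### Abstract

For the weight $\beta$ in a mixture of two known densities, Hjort and Titterington argued that the Probabilistic Editor and its Kullback-Leibler variant reproduce the correct asymptotic posterior variance. We determine what both recursions do when $\beta$ is zero or small. Suppose that the Fisher information at zero is finite. If $\beta=0$, the approximate posterior mean is almost surely of exact order $n^{-1/3}$, and the approximate variance is one third of the inverse information. If $\beta=\beta_n\to0$, interval estimates attain their nominal coverage if and only if $n\beta_n^4\to\infty$, whereas $n\beta_n^2\to\infty$ suffices for the exact posterior. Under a third-moment condition, weights of order $n^{-1/2}$ can nevertheless be recovered from the reported variance, with efficiency $15/16$. The rate at $\beta=0$ is also found when the information is infinite.

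*Some key words*: Assumed Density Filtering; Boundary parameter; Coverage; Martingale; Mixing weight; Probabilistic Editor.

## 1. Introduction

Let $x_1,x_2,\ldots$ be independent observations from
$$f_\beta=\beta f_1+(1-\beta)f_2,$$
where $f_1$ and $f_2$ are known and $\beta$ has a ${\rm Be}(a_0,b_0)$ prior. One observation turns a Beta distribution into a mixture of two Betas. The Probabilistic Editor (PE), which goes back to Athans et al. (1977), replaces this mixture by the Beta distribution with the same mean and variance, and moves on to the next observation. Assumed Density Filtering uses instead the Beta distribution closest in Kullback-Leibler divergence (Bernardo and Girón, 1988; Stephens, 1997; Minka, 2001). We call this the KL update. For either method, write ${\rm Be}(a_n,b_n)$ for the approximation after $n$ observations, and $E_n$ and $V_n$ for its mean and variance.

Hjort and Titterington (2026) argue that, for fixed $0<\beta<1$, both methods give $V_n\sim1/\{nI(\beta)\}$, where $I(\beta)$ is the Fisher information. This sets them apart from Variational Bayes and from the Quasi-Bayes rule of Smith and Makov (1978). They also notice, in their Section 4.8, that the gain in precision from one observation agrees with the observed information only on average. The discrepancy is a multiple of the score, with a coefficient of order $1/\beta$. This suggests a question: how rare can a component be before the Editor stops working?

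We obtain three answers, valid for both updates and every Beta prior. For $I=I(0)<\infty$ they are as follows.

1. If the component is absent, then $n^{1/3}E_n$ has a positive limit and $nIV_n\to1/3$, almost surely. The Editor eventually reports a weight that is of order $n^{1/6}$ standard deviations above zero.
2. If the component is rare, reliable intervals need a sample size much larger than $\beta^{-4}$, in place of $\beta^{-2}$. For $n^{-1/3}\ll\beta\ll n^{-1/4}$ the variance is correct, and yet the coverage tends to zero.
3. For weights of order $n^{-1/2}$, the limit law of $n^{1/3}E_n$ does not depend on the weight. However, if $f_1/f_2$ has a third moment under $f_2$, then $15/16$ of the information survives in the fluctuations of $V_n$.

The boundary behaviour of exact methods is well understood. See Self and Liang (1987) for maximum likelihood, Bochkina and Green (2014) for posterior distributions, and Battey et al. (2024) for the present mixture with infinite information. For recursive methods, Martin (2012) gives convergence rates for a rule of Quasi-Bayes type with prescribed step sizes, and mentions empirical evidence that the boundary is its worst case. Duan (2021) studies the consistency of Beta moment matching by stochastic approximation. Opper (1998) and Lee et al. (2026) obtain efficiency for Gaussian one-pass approximations at regular interior points, and Dehaene and Barthelmé (2018) treat Gaussian Expectation Propagation. As far as we know, the boundary rate and the coverage threshold of the Beta recursions have not been found before.

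## 2. Overview of the approach

A rough calculation explains the factor of three. Suppose that the current approximation has mean $m$, variance $V$ and third central moment $\kappa_3$, and that the next observation has score $s$ at $m$. The PE changes the mean by $Vs$ and the variance by $\kappa_3s-V^2s^2$.

Near zero, a Beta distribution has $\kappa_3\approx2V^2/m$. If $\beta=0$, the score has mean about $-mI$. The expected change in variance is then about $-3IV^2$, of which two thirds is due to skewness. Thus $V\approx1/(3nI)$, and $m$ shrinks by a proportion of only $1/(3n)$ at each step.

The proofs rest on two facts. First, each update has a quantity $K$, close to $ab/(a+b)$, that no observation can decrease. Secondly, the product of $K$ and the expected score is nearly a martingale. Using $K$ as a clock makes the error terms summable on every data sequence.

Section 3 describes a single step, with the KL calculation deferred to the Appendix. Sections 4, 5 and 6 establish the three answers in turn.

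## 3. The recursive step

### 3.1 Preamble

Throughout, the two component distributions are distinct, and $f_1=0$ wherever $f_2=0$. Let $\mathbb E_\beta$ denote expectation under $f_\beta$, and put
$$h=\frac{f_1}{f_2}-1,\qquad s_t=\frac{h}{1+th},\qquad I(t)=\mathbb E_0\frac{h^2}{1+th}.$$
Thus $s_t$ is the score and $I(t)$ the information at $t$. For a current state $(a,b)$ and a new observation $x$, write
$$L=a+b,\quad m=\frac aL,\quad q=m(1-m),\quad k=\frac{ab}{L},\quad V=\frac q{L+1}=\frac{q^2}{k+q},$$
and let $s=s_m(x)$ and $\sigma=qs$. Since $-1/(1-m)\le s\le1/m$, we have $|\sigma|\le1$ and $Vs^2\le1/k$. The exact one-step posterior density is
$${\rm Be}(t;a,b)\{1+(t-m)s\}.\tag{1}$$

The symbol $\Delta$ denotes the change made by one update. Subscripts on state variables denote time, so that $m_i=E_i$. The letter $c$ denotes a positive constant that may change from line to line, and $\asymp$ means equality up to such constants.

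### 3.2 A quantity that never decreases

**Lemma 1.** *For each update there is a function $K(a,b)>0$ such that $\Delta K\ge0$ for every state and every observation. For any $K_0>0$ the following hold uniformly over observations and over states with $K\ge K_0$.*

*(i) The quantity $k$ is bounded away from zero and $\log K=\log k+O(1/k)$. In particular, $KV=q^2\{1+O(1/K)\}$.*

*(ii) On any set where $K$ is also bounded above, $\Delta K\ge c\sigma^2$. On such a set there are functions of the state $\Theta={\rm logit}\,m+O(1)$ and $\rho>0$, with $\rho$ bounded, such that $\Delta\Theta=\rho\sigma+O(\sigma^2)$.*

*(iii) There are a constant $K_*$ and a function of the state $\gamma=V\{1+O(1/K)\}$ such that, for $K\ge K_*$,*
$$\frac{\Delta K}{K}=\gamma s^2\{1+O(1/K)\},\qquad \Delta m=\gamma s+O(qVs^2/K).\tag{2}$$

*Proof for the PE.* Take
$$K=\frac{ab}{a+b+1}=\frac{(LV)^2}{V},\qquad u=\frac{(1-2m)s}{L+2}.$$
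Part (i) is immediate. The third central moment of the Beta distribution is $\kappa_3=2(1-2m)V/(L+2)$. By (1), $\Delta m=Vs$, and the new variance is $V(1+2u-Vs^2)$.

Under a Beta distribution the mean of $t(1-t)$ is $LV$. Under (1) it becomes
$$LV+s\{(1-2m)V-\kappa_3\}=LV(1+u),$$
and moment matching preserves this value. Therefore
$$\frac{\Delta K}{K}=\frac{(1+u)^2}{1+2u-Vs^2}-1=\frac{u^2+Vs^2}{1+2u-Vs^2}\ge0.$$
Since $|u|\le1/k$ and $u^2\le Vs^2/K$, this gives (iii) with $\gamma=V$, and the first claim in (ii).

Finally, the update multiplies $m$ and $1-m$ by
$$1+\frac{\sigma}{m(L+1)}\quad\text{and}\quad1-\frac{\sigma}{(1-m)(L+1)}.$$
Both factors are at least $L/(L+1)$ and are within $|\sigma|/k$ of one. Expanding their logarithms completes (ii), with $\Theta={\rm logit}\,m$ and $\rho=1/(k+q)$. ∎

We take $K_*$ so large that, for $K\ge K_*$, we have $Vs^2\asymp\Delta K/K\le1$ and $|\Delta m|\le cV|s|\le q/2$. Comparison with an integral then gives, on every data sequence with $K_N\ge K_*$,
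$$\sum_{i\ge N}\frac{\Delta K_i}{K_i^{p}}\le c_pK_N^{1-p}\qquad(p>1).\tag{3}$$

### 3.3 The expected score

For true weight $\beta$, define $g(t)=-\mathbb E_\beta s_t$. Since $f_\beta=f_t\{1+(\beta-t)s_t\}$ and $\partial s_t/\partial t=-s_t^2$,
$$g(t)=(t-\beta)I(t),\qquad g'(t)=\mathbb E_\beta s_t^2,\qquad |g''(t)|\le\frac{2g'(t)}{t(1-t)}.\tag{4}$$
When no argument is shown, $g$ and $g'$ are evaluated at $m$. The cancellation behind our results is
$$\mathbb E_\beta(g's+gs^2)=0.\tag{5}$$
It leads us to study
$$M=Kg(m).$$

## 4. An absent component

### 4.1 The general result

No moment condition is needed here. Put
$$H(t)=\int_t^1\frac{du}{u^4I(u)^2}.$$

**Theorem 1.** *Let $\beta=0$. For either update there is a random variable $\Lambda\in(0,\infty)$ such that, almost surely, $a_n\to\infty$, $E_n\to0$ and*
$$a_nE_nI(E_n)\to\Lambda,\qquad H(E_n)\sim n/\Lambda,\qquad V_n\sim E_n^2/a_n.$$
*In particular, $E_n/\sqrt{V_n}\to\infty$.*

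*Proof.* The function $g(t)=tI(t)$ is positive and increasing, and $g(0+)=0$ by dominated convergence. Also $g'(t)\le I(t)/(1-t)$, because $1+th\ge1-t$. Define $\phi({\rm logit}\,t)=\log g(t)$. Then (4) gives
$$0<\phi'=t(1-t)g'(t)/g(t)\le1,\qquad|\phi''|\le4\phi'.\tag{6}$$

*Step* 1: $K_n\to\infty$. Stop the recursion when $K$ first exceeds a fixed level. By Lemma 1(ii), the stopped sum $\sum\sigma^2$ is bounded by a constant. Its compensator $\sum q^2g'$ is therefore finite almost surely. Moreover, any sum of the $\sigma$'s with bounded predictable coefficients converges after conditional centring.

Consider the event that the level is never exceeded. The conditional mean of $\sigma$ is $-qg\le0$, so $\Theta_n$ is bounded above. Next,
$$\Delta\phi(\Theta)=\phi'(\Theta)\rho\sigma+O(\sigma^2).$$
By (6), $\phi'(\Theta)\asymp qg'/g$, so the first term has conditional mean $O(q^2g')$. Hence $\phi(\Theta_n)$ has a finite limit. Since $g(0+)=0$, the sequence $\Theta_n$ is also bounded below.

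Thus $m_n$ stays in a compact subset of $(0,1)$, which contradicts $\sum q^2g'<\infty$. The event has probability zero.

*Step* 2: *convergence of $M$.* Start from the first time that $K\ge K_*$. By (4) and (6), the first two derivatives of $\log g$ between $m$ and $m+\Delta m$ are $O(1/q)$ and $O(1/q^2)$. Since $V/q^2\asymp1/K$, (2) gives
$$\Delta\log M=\zeta+O(\Delta K/K^2),\qquad\zeta=\gamma(s^2+sg'/g).$$
By (5), $\zeta$ has conditional mean zero. Also $|\zeta|\le2\gamma|s|/q$, so that $\zeta^2=O(\Delta K/K^2)$. By (3), the martingale $\sum\zeta$ is bounded in $L^2$ and the remainders are absolutely summable.

Hence $M_n\to\Lambda\in(0,\infty)$. It follows that $g(m_n)\to0$, and so $m_n\to0$. Lemma 1(i) then gives $K_n\sim a_n$ and $V_n\sim m_n^2/a_n$.

*Step* 3: *the time scale.* For $m\le1/4$ and $m/2\le t\le2m$, (6) gives $g(t)\asymp g(m)$. Therefore $H(m)\ge c/(mg^2)$, and
$$H'(t)=O\{H(m)/m\},\qquad H''(t)=O\{H(m)/m^2\}.$$
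Using (2) and $H'(m)=-1/(m^2g^2)$, we obtain
$$H(m+\Delta m)=H(m)(1+\varepsilon)+\frac{\gamma}{m^2g},\qquad
\varepsilon=\frac{H'(m)}{H(m)}\gamma(s+g)+O(\Delta K/K^2).$$
The first part of $\varepsilon$ is conditionally centred. Its conditional variance is at most $cV^2g'/m^2$, which is at most a constant times the conditional mean of $\Delta K/K^2$.

By (3), $\sum\varepsilon_i$ and $\sum\varepsilon_i^2$ converge. The product $\prod(1+\varepsilon_i)$, started sufficiently late, thus has a finite positive limit. Also $\gamma/(m^2g)\to1/\Lambda$. Dividing the recursion by the partial products and summing gives $H(m_n)\sim n/\Lambda$. ∎

### 4.2 The cube-root law

**Corollary.** *Let $\beta=0$, and suppose that $I(t)\sim\kappa t^{\alpha-2}$ as $t\to0$, where $1<\alpha\le2$. Then, almost surely,*
$$E_n\sim\left\{\frac{\Lambda}{(2\alpha-1)\kappa^2n}\right\}^{1/(2\alpha-1)},\qquad nI(E_n)V_n\to\frac1{2\alpha-1}.$$
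*In particular, if $I=\mathbb E_0h^2<\infty$ and $C=\Lambda/I$, then*
$$\frac{a_n^2}{b_n}\to C,\qquad E_n\sim\left(\frac{C}{3nI}\right)^{1/3},\qquad V_n\sim\frac1{3nI}.\tag{7}$$

*Proof.* We have $H(t)\sim t^{1-2\alpha}/\{(2\alpha-1)\kappa^2\}$ and $V_n\sim E_n^3I(E_n)/\Lambda$, and the first two claims follow from Theorem 1. For (7), take $\alpha=2$ and $\kappa=I$, and note that $a_n^2/b_n\sim a_nE_n$. ∎

The case $1<\alpha<2$ arises when ${\rm pr}_0(h>y)\sim cy^{-\alpha}$. The rate $n^{-1/(2\alpha-1)}$ is always slower than $n^{-1/\alpha}$, the scale at which $nt^2I(t)$ is of order one.

## 5. A rare component

### 5.1 Preamble

From now on $I<\infty$, and $C$ has the distribution of the limit in (7), for the given prior and update. The sample of size $n$ is drawn with weight $\beta=\beta_n\to0$.

If $t\le1/2$ and $\beta\le4t$, then $f_\beta/f_t\le4$ and $1+th\ge1/2$. Hence
$$\mathbb E_\beta\{s_t^2\,1(|s_t|>A)\}\le8\,\mathbb E_0\{h^2\,1(|h|>A/2)\}.\tag{8}$$
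By dominated convergence, $I(t)$ and $g'(t)$ tend to $I$ as $t\to0$, uniformly over $\beta\le4t$. We shall also use the Cauchy-Schwarz bound $I(t)\ge I_*=(\int|f_1-f_2|)^2>0$, valid for all $t$.

### 5.2 The exact posterior

The benchmark follows from a standard concavity argument. By (8), the log likelihood ratio at $\beta+u/\sqrt{nI}$ is $uZ_n-u^2/2+o_p(1)$ on bounded sets of admissible $u$, where $Z_n$ is asymptotically standard normal. By concavity it lies below $-|u|$ outside a large bounded set, with high probability. The posterior is therefore concentrated within $O_p(n^{-1/2})$ of $\beta$. At $\beta=0$, (7) now shows that its total variation distance from the Beta approximation tends to one in probability.

If $n\beta^2\to\infty$, the prior density divided by its value at $\beta$ tends to one on bounded sets of $u$, and is uniformly integrable against $e^{-|u|}$. The posterior of $u$ then merges with $N(Z_n,1)$, and its equal-tailed intervals have their nominal limiting coverage.

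### 5.3 The threshold for the recursive methods

**Theorem 2.** *Let $\beta_n\to0$, and let $Z$ be standard normal and independent of $C$. The following hold for either update.*

*(a) If $(nI)^{1/3}\beta_n\to t\in[0,\infty)$, then*
$$\big((nI)^{1/3}E_n,\ nIV_n\big)\to_d\left(t+\frac CY,\ \frac{(t+C/Y)^2}{Y}\right),$$
*where $Y>0$ solves $\int_0^Yy^2(ty+C)^{-2}dy=1$.*

*(b) If $n\beta_n^3\to\infty$, then $nIV_n\to1$ in probability, and*
$$\frac{E_n-\beta_n}{\sqrt{V_n}}=Z_n+\frac{C_n}{\sqrt{nI\beta_n^4}},\qquad\text{where }(Z_n,C_n)\to_d(Z,C).$$

*(c) Fix $z>0$. If $nI\beta_n^4\to\lambda\in[0,\infty]$, the equal-tailed interval of ${\rm Be}(a_n,b_n)$ with nominal level ${\rm pr}(|Z|\le z)$ has limiting coverage*
$${\rm pr}\big(|Z+C/\sqrt\lambda|\le z\big),$$
*read as zero when $\lambda=0$. The coverage tends to the nominal level if and only if $n\beta_n^4\to\infty$.*

### 5.4 An approximate martingale

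For $\beta>0$ the quantity $M$ can change sign, so we now work without logarithms.

**Lemma 2.** *There is $m_*>0$ such that, uniformly for $K\ge K_*$ and $\beta/2\le m\le m_*$,*
$$\Delta M=\xi+O(m\Delta K/K),\qquad\xi=K\gamma(g's+gs^2),$$
*where $\xi$ is conditionally centred and $\xi^2\le cm^2\Delta K$.*

*Proof.* Choose $m_*\le1/4$ so that $I(t)$ and $g'(t)$ lie in $[I/2,2I]$ for $\beta/4\le t\le2m_*$. Then $|g|\le2Im$, and $g''=O(1/m)$ between $m$ and $m+\Delta m$. From (2), $KV\asymp m^2$ and $|s|\le1/m$, we find
$$K\Delta g=K\gamma g's+O(mVs^2),\qquad g\Delta K=K\gamma gs^2+O(mVs^2),$$
and $\Delta K\Delta g=O(mVs^2)$. Adding these gives the expansion. Centring is (5). Finally, $|\xi|\le cm^2|s|$ and $\Delta K\asymp m^2s^2$. ∎

The next lemma keeps the recursion in the region where Lemma 2 applies. Enlarge $K_*$, if necessary, so that $K_*^{-1/3}\le\min(1,I_*/2)$.

**Lemma 3.** *There is $m_{**}>0$ with the following property. Suppose that $K_N\ge K_*$ and $2\beta\le m_N\le m_{**}$. For $0<\delta\le1/2$, put*
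$$w_i=\delta M_N+\beta K_i^{2/3},\qquad\tau=\inf\{i\ge N:|M_i-M_N|>w_i\}.$$
*Then*
$$\beta/2\le m_i\le c(\beta+M_N/K_i)\le m_*\qquad(N\le i<\tau),\tag{9}$$
*and the conditional probability that $\tau<\infty$ is at most $c_\delta K_N^{-1/3}$.*

*Proof.* We have $m_i-\beta=M_i/\{K_iI(m_i)\}$ and $0<M_N\le2IK_Nm_N$. For $i<\tau$, therefore,
$$-\beta/2\le m_i-\beta\le\beta/2+2M_N/(I_*K_i).$$
This gives (9) if $m_{**}$ is small enough. It also gives $m_i/w_i\le c_\delta K_i^{-2/3}$.

Let $U_j=\sum_{N\le i<j\wedge\tau}\Delta M_i/w_i$. By Lemma 2, the squared martingale increments of $U$ sum to at most $c_\delta\sum\Delta K_i/K_i^{4/3}$. Its remainders sum in absolute value to at most $c_\delta\sum\Delta K_i/K_i^{5/3}$. By (3) and Doob's inequality, the conditional mean of $\sup_jU_j^2$ is at most $c_\delta K_N^{-1/3}$.

Since $w_i$ is nondecreasing, summation by parts gives $|M_\tau-M_N|\le2w_\tau\sup_j|U_j|$ when $\tau<\infty$. That event therefore requires $\sup_j|U_j|>1/2$, and Markov's inequality finishes the proof. ∎

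### 5.5 Proof of Theorem 2

*Step* 1: *the first observations.* Choose $N=N_n\to\infty$ with $N\beta\to0$ and $N/n\to0$. Replace the first $N$ observations by the first $N$ terms of one independent infinite sample from $f_2$. This changes the law of the data by at most $N\beta$ in total variation.

Let $C$ be the limit (7) for that infinite sample. It is independent of $x_{N+1},x_{N+2},\ldots$, and we include it in the conditioning at time $N$. By (7), $\beta/m_N\to0$, $K_N\to\infty$ and $M_N\to IC$, almost surely.

Lemma 3 now applies for every fixed $\delta$. By (9), $\sup_{i\ge N}m_i\to0$ in probability, so that $I(m_i)\to I$ uniformly. Dividing the bound on $|M_i-M_N|$ by $K_iI(m_i)$ and letting $\delta$ decrease gives
$$m_i=(\beta+C/K_i)\{1+o_p(1)\},\quad\text{uniformly in }i\ge N.\tag{10}$$
Below, all martingales are stopped at the time $\tau$ for $\delta=1/2$, which is infinite with probability tending to one.

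*Step* 2: *the clock.* By (8), the successive values of $s^2$ are conditionally uniformly integrable. Their conditional means $g'(m_i)$ tend uniformly to $I$. Truncation and Chebyshev's inequality show that their sum over $N\le i<n$ is $nI\{1+o_p(1)\}$.

By (2), $\Delta K_i/m_i^2=s^2\{1+o_p(1)\}$ and $K_{i+1}/K_i\to1$, both uniformly. Hence (10) gives
$$\int_0^{K_n}\frac{y^2\,dy}{(\beta y+C)^2}=nI\{1+o_p(1)\}.\tag{11}$$
Here the range $[0,K_N]$ contributes at most $K_N^3/(3C^2)=O_p(N)$, which is negligible.

In case (a), rescaling (11) gives $K_n/(nI)^{1/3}\to Y$ in probability. The conclusion follows from (10) and $V_n\sim m_n^2/K_n$.

In case (b), the substitution $v=\beta y$ shows that $\beta K_n\sim nI\beta^3\to\infty$. Thus, in probability,
$$K_n\sim nI\beta^2,\qquad m_n\sim\beta,\qquad V_n\sim1/(nI).\tag{12}$$

*Step* 3: *fluctuations in case* (b). Compare $\xi$ with $I\beta^2s_\beta$, evaluated at the same observation, and call the difference $\eta$. It is conditionally centred. We have
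$$K\gamma g'=Im^2\{1+o_p(1)\},\qquad|gs|\le c|m-\beta|/m,\qquad s_\beta-s=(m-\beta)ss_\beta.$$
Together with $\beta\le2m$ and $|s|\le1/m$, these bound the conditional variance of $\eta$ by
$$o_p(1)m^4+cm^2(m-\beta)^2\le o_p(1)\beta^4+O_p(1)m^2/K^2.$$
The inequality uses (10), and the factors $o_p(1)$ and $O_p(1)$ are uniform in time.

The conditional mean of $\Delta K$ is at least $cm^2$, so (3) gives $\sum_{N\le i<\tau}m_i^2/K_i^2=O_p(1/K_N)$. The conditional variances of the $\eta$'s up to time $n$ therefore sum to $o_p(1+n\beta^4)$. By Lenglart's inequality, $\sum\eta=o_p(1+\beta^2\sqrt n)$.

By (9) and (3), the remainders in Lemma 2 sum to $O_p(\beta\log K_n+1/K_N)$. By (12), this too is $o_p(1+\beta^2\sqrt n)$. Consequently
$$M_n=IC+I\beta^2\sum_{i=N+1}^ns_\beta(x_i)+o_p(1+\beta^2\sqrt n).\tag{13}$$

The sum in (13) is independent of $C$. Divided by $\sqrt{nI}$, it is asymptotically standard normal, by (8) and Lindeberg's theorem. Finally,
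$$\frac{E_n-\beta}{\sqrt{V_n}}=\frac{M_n}{K_nI(m_n)\sqrt{V_n}},$$
and the denominator on the right is $I\beta^2\sqrt{nI}\{1+o_p(1)\}$. Absorbing the errors into $Z_n$ and $C_n$ proves (b).

*Step* 4: *coverage.* Since $K_n\to\infty$, both hyperparameters diverge, and the standardised Beta distribution tends to normality. The interval thus has endpoints $E_n\pm\{z+o_p(1)\}\sqrt{V_n}$.

For $\lambda>0$ the limit follows from (b). For $\lambda=0$, every subsequence has a further subsequence covered by (a) or (b). In both cases $(E_n-\beta)/\sqrt{V_n}\to\infty$ in probability.

Because $C>0$, the limiting coverage is strictly below the nominal level whenever $\lambda<\infty$. Taking subsequences once more gives the last assertion. ∎

## 6. Recovering the weight from the variance

If $\beta_n=O(n^{-1/2})$, Theorem 2(a) gives the same limits as for $\beta=0$. The evidence about $\beta$ is held in the small departure of $nIV_n$ from $1/3$. Define
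$$\tilde\beta_n=2E_n\left(1-\frac1{3nIV_n}\right).$$
This uses only the final hyperparameters, the sample size and the known constant $I$.

**Theorem 3.** *Suppose that $\mathbb E_0|h|^3<\infty$ and $\sqrt n\,\beta_n\to t\in[0,\infty)$. For either update,*
$$\sqrt{nI}\,(\tilde\beta_n-\beta_n)\to_dN(0,16/15).$$
*The one-sided test of $\beta=0$ based on $\tilde\beta_n$ therefore has Pitman efficiency $15/16$ relative to the score test.*

*Proof.* First let $\beta=0$, and put $P=K/m^2$. From (2),
$$\Delta P=P\gamma(s^2-2s/m)+O(s^2/K).$$
For $m\le1/2$ we have $|s|\le2|h|$, and the identity $s=h-mhs$ gives
$$s^2-2s/m=-2h/m+3h^2+O(m|h|^3).$$
By (7), $m_i$ and $1/K_i$ are $O(i^{-1/3})$ almost surely. Hence $P_i\gamma_i=1+O(i^{-1/3})$ and $1/V_n=P_n+O(n^{2/3})$.

Write $h_i=h(x_i)$. The Marcinkiewicz-Zygmund strong law gives $\sum_{i\le n}h_i^2=nI+o(n^{2/3})$. Also $\sum_{i\le n}i^{-1/3}(1+|h_i|^3)=O_p(n^{2/3})$. Summing the increments of $P$ therefore yields
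$$3nI-1/V_n=2\sum_{i\le n}i^{1/3}D_{i-1}h_i+O_p(n^{2/3}).$$
Here $D_i=(i+1)^{-1/3}P_i\gamma_i/m_i$ is known at time $i$, and converges almost surely to $D=(3I/C)^{1/3}$.

We may replace $D_{i-1}$ by $D$ at a cost of $o_p(n^{5/6})$. To see this, take $r=\lfloor\sqrt n\rfloor$. The first $r$ terms contribute $O_p(n^{2/3})$. The martingale $\sum_{r<i\le n}i^{1/3}(D_{i-1}-D_r)h_i$ has conditional variances summing to $o(n^{5/3})$ almost surely. Lastly, $(D_r-D)\sum_{r<i\le n}i^{1/3}h_i=o_p(n^{5/6})$.

Since $n^{1/3}E_nD\to1$, the random constant cancels, leaving
$$\sqrt n\,\tilde\beta_n=\frac{4}{3I\sqrt n}\sum_{i\le n}(i/n)^{1/3}h_i+o_p(1).$$
This statistic and $n^{-1/2}\sum h_i$ are jointly asymptotically normal. The limiting variance of the first is $(16/9)(3/5)/I=16/(15I)$, and the limiting covariance is $(4/3)(3/4)=1$.

The log likelihood ratio of $\beta_n$ against zero is $tn^{-1/2}\sum h_i-t^2I/2+o_p(1)$. Le Cam's third lemma (van der Vaart, 1998, Chapter 6) now gives the result under $\beta_n$. ∎

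## 7. Discussion

Equation (13) locates the difficulty. While its mean is still well above the true weight, the recursion acquires a constant $C$, which it then retains. Once $n\gg\beta^{-3}$, this constant contributes a bias of about $C/(nI\beta^2)$. For fixed $\beta$ a bias of order $1/n$ is invisible to first-order theory, but its coefficient is large when the component is rare.

The constant also retains the prior. Lemma 3 with $N=0$ and $\beta=0$ shows that, if $a_0$ is large and $a_0/b_0$ is small, then $C$ is close in ratio to $a_0^2/b_0$ with high probability. We have not identified the distribution of $C$ in general.

All the results concern a single pass through the data. Expectation Propagation revisits the early observations that create $C$, so its boundary behaviour need not be that of the Editor, and we make no claim about it. The analogues of Theorems 2 and 3 for infinite information also remain open.

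## Appendix: The recursive step for the Kullback-Leibler update

We prove Lemma 1 for the KL update. Let $\psi$ be the digamma function. The update matches the mean
$$\mu=\{\psi(a)-\psi(L),\ \psi(b)-\psi(L)\}$$
of $\{\log t,\log(1-t)\}$. The density (1) is the mixture of ${\rm Be}(a+1,b)$ and ${\rm Be}(a,b+1)$ with weight $m+\sigma$ on the first. Hence
$$\Delta\mu=\sigma d,\qquad d=(1/a,-1/b).$$

The Beta family is a regular minimal exponential family, so its mean map is a diffeomorphism onto an open convex set (Brown, 1986, Chapter 3). For $-m\le v\le1-m$, let $(a_v,b_v)$ have mean parameter $\mu+vd$. This path joins $(a,b+1)$ to $(a+1,b)$. It passes through the old state at $v=0$ and the new state at $v=\sigma$. Its velocity is $\Sigma_v^{-1}d$, where $\Sigma_v$ is the covariance matrix of the sufficient statistic. Dots will denote derivatives in $v$.

*Monotonicity and part* (i). Define
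$$F=a\mu_1+b\mu_2-\log B(a,b),\qquad K=2\pi e\exp(2F).$$
Thus $-F$ is the differential entropy of ${\rm logit}\,t$. The gradient of $F$ with respect to $\mu$ is $(a,b)$, so
$$\dot F=\frac{a_v}a-\frac{b_v}b,\qquad\ddot F=d^{\rm T}\Sigma_v^{-1}d\ge\frac{k^{-2}}{\psi'(a_v)+\psi'(b_v)}.\tag{14}$$
The inequality is Cauchy-Schwarz with the vector $(1,-1)$. Since $\dot F=0$ at $v=0$, the function $K$ is smallest at that point of the path. In particular, $\Delta K\ge0$.

Next, $F=\chi(a)+\chi(b)-\chi(L)$, where $\chi(y)=y\psi(y)-\log\Gamma(y)-y$. We have $\chi'(y)=y\psi'(y)-1>0$ and $\chi(0+)=-\infty$. Thus $F\le\chi\{\min(a,b)\}$, and a lower bound on $K$ bounds $a$, $b$ and $k$ away from zero. Stirling's expansion gives
$$\chi(y)=\tfrac12\log\{y/(2\pi e)\}+O(1/y),$$
and (i) follows.

*Part* (ii). Since $K\ge K_0$ along the whole path, the denominator in (14) is bounded. Hence $\Delta F\ge c\sigma^2/k^2$, which gives the first claim. For the second, take $\Theta=\psi(a)-\psi(b)$, for which $\Delta\Theta=\sigma/k$ exactly.

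*Part* (iii). Use the coordinates $\theta=\log(a/b)$ and $\ell=\log k$. Their differentials satisfy
$$d\log a=d\ell+m\,d\theta,\quad d\log b=d\ell-(1-m)\,d\theta,\quad d\log L=d\ell+(2m-1)\,d\theta.$$
The Fisher quadratic form of the Beta family is $\psi'(a)\,da^2+\psi'(b)\,db^2-\psi'(L)\,dL^2$. Substitute $y^2\psi'(y)=y+\tfrac12+r(y)$, where both $r(y)$ and $yr'(y)$ are $O(1/y)$. The matrix of the form in the coordinates $(\theta,\ell)$ becomes
$$G={\rm diag}(k+q,\ \tfrac12)+R,$$
where $R$ and its first derivatives are $O(1/k)$, uniformly in $\theta$. For large $k$, the entries of its inverse satisfy
$$G^{11}=\frac{1+O(k^{-2})}{k+q},\qquad G^{12}=O(k^{-2}),\qquad G^{22}=O(1),$$
and $\log G^{11}$ has bounded gradient. In these coordinates the path obeys
$$G_v\begin{pmatrix}\dot\theta\\ \dot\ell\end{pmatrix}=\begin{pmatrix}m_va_v/a+(1-m_v)b_v/b\\ (b_v/b)(e^{\theta_v-\theta}-1)\end{pmatrix}.\tag{15}$$

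As long as $|\theta_v-\theta|+|\ell_v-\ell|\le1$, equation (15) gives first $\dot\theta=O(1/k)$ and then $\dot\ell=O(1/k)$. The displacement is therefore $O(|v|/k)$, and for large $k$ it never reaches one. Substituting this bound back into (15) gives
$$\theta_v-\theta=vG_0^{11}\{1+O(|v|/k)\}.$$

Put $\gamma=q^2G_0^{11}=V\{1+O(k^{-2})\}$. Since $dm=q\,d\theta$ and $\sigma=qs$,
$$\Delta m=\gamma s\{1+O(|\sigma|/k)\}=\gamma s+O(qVs^2/K).$$
Finally, by (14), $\dot F$ is the second entry on the right of (15), and so equals $(v/k)\{1+O(1/k)\}$. Integration gives
$$\Delta\log K=2\Delta F=(\sigma^2/k)\{1+O(1/k)\}=\gamma s^2\{1+O(1/K)\}.$$
As $\gamma s^2=O(1/K)$, this proves (2). ∎
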